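# MINIMAX STATE ESTIMATES FOR ANALYTIC CONTROL SYSTEMS WITH A RELATIVE DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real analytic control-affine system, with as many outputs as inputs, a vector relative degree and a known initial state, is driven by an unknown control from an $L_2$-ball of admissible controls. Its output is sampled at $N$ quasi-uniform times in Gaussian noise. We show that the minimax error for estimating an analytic function of the final state, unless that quantity is constant on the ball, is of exact order $N^{-\alpha}$. The exponent is given explicitly by relative degrees and by the Lie brackets of singular optimal control. The rate is attained by a generalized smoothing spline, corrected with the first and second variations of the endpoint map. In an example, the uncorrected spline misses this rate for every deterministic choice of the smoothing parameter.

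**Mathematics Subject Classification.** 93E10, 62G20, 93B27.

**Keywords and phrases.** Smoothing splines, nonlinear systems, Lie brackets, minimax estimation.

## 1. Introduction

Suppose that the output $y$ of a control system is recorded as $Y_k=y(t_k)+\epsilon_k$, $k=1,\dots,N$, and that the control which produced it is unknown. The errors $\epsilon_k\in\mathbb R^m$ are independent, with independent $N(0,\sigma^2)$ components and $\sigma>0$. The times $0=t_0<t_1<\dots<t_N=1$ are quasi-uniform, meaning that $1/(MN)\le t_k-t_{k-1}\le M/N$ for a fixed $M$. Our aim is to determine how accurately the final state can be recovered.

Egerstedt and Martin [7] fit such data with a generalized smoothing spline, which is the solution of an optimal control problem. For a linear system and a fixed smoothing parameter they show that the spline removes the noise in the limit, and they examine the speed of convergence numerically. We ask how fast the noise can be removed when the system is nonlinear, and we include the states that are not measured. For instance, one may record the angle of a beam and want the position of a ball rolling on it. Oscillations too small to be seen in the data can push such a state steadily in one direction. This effect turns out to be measured exactly by Lie brackets.

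The system is
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad x(0)=x_0,\qquad y=h(x)\in\mathbb R^m, \tag{1.1}$$
and the quantity to be estimated is $\varphi(x(1))\in\mathbb R$. Here $x_0$ is known, and $f_0,\dots,f_m,h,\varphi$ are real analytic on an open set $\Omega\subset\mathbb R^n$. A control in $L_2[0,1]$ is *admissible* if its trajectory exists in $\Omega$ on $[0,1]$. The unknown control lies in a closed $L_2$-ball $\mathcal U$ of admissible controls, with arbitrary center and positive radius.

We assume that (1.1) has a vector relative degree $(r_1,\dots,r_m)$ on $\Omega$ [10]. With vector fields acting as derivations, this means that $f_lf_0^jh_i\equiv0$ for $l\ge1$ and $j\le r_i-2$, and that the matrix $(f_lf_0^{r_i-1}h_i)_{il}$ is everywhere invertible. Then $v_i=y_i^{(r_i)}=f_0^{r_i}h_i+\sum_lu_lf_lf_0^{r_i-1}h_i$ can be used as new controls, and (1.1) becomes
$$\dot x=g_v(x):=g_0(x)+\sum_{i=1}^m v_ig_i(x). \tag{1.2}$$
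To each trajectory we attach the costate $p$ given by
$$\dot p=-p\,Dg_v(x),\qquad p(1)=d\varphi(x(1)).$$
We write $[f,g]=Dg\,f-Df\,g$, $g_{i,0}=g_i$ and $g_{i,j+1}=[g_0,g_{i,j}]$. Three definitions are needed to state the result.

**Definition 1.1.** The minimax error is
$$R_N=\inf_{\hat\varphi}\ \sup_{u\in\mathcal U}\Big(E\big(\hat\varphi-\varphi(x(1))\big)^2\Big)^{1/2},$$
where the infimum is over all measurable functions of the data.

**Definition 1.2.** The index $\rho_i$ is the least $j\ge1$ such that $(g_{i,j-1}\varphi)(x(1))\ne0$ for some $u\in\mathcal U$. The index $\kappa_{il}$ is the least $j\ge1$ such that
$$p(t)\,[g_l,g_{i,j-1}](x(t))\ne0$$
for some $u\in\mathcal U$ and some $t$. An index is infinite if there is no such $j$.

**Definition 1.3.**
$$\alpha=\min\left\{\frac12,\ \ \min_i\frac{\rho_i-1/2}{2r_i},\ \ \min_{r_i=r_l}\frac{\kappa_{il}}{2r_i+1/2},\ \ \min_{r_i>r_l}\frac{\kappa_{il}}{2r_i}\right\},$$
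where $i=l$ is allowed in the third term and an empty minimum is infinite.

We will prove that, under the assumptions above, $R_N$ lies between two positive multiples of $N^{-\alpha}$ unless $\varphi(x(1))$ is constant on $\mathcal U$. For a linear system and a linear $\varphi$ only the first two terms occur. The other two are the cost of nonlinearity, and they involve only brackets that contain two control fields.

The closest earlier results concern special functionals of an unknown function. Linear functionals are well understood [5]. For quadratic functionals [3, 6], and for integrals of a function of a density and its first $k$ derivatives [4, 14], smoothness $r$ leads to the exponent $4(r-k)/(4r+1)$. This corresponds to our third term with $\kappa=2(r-k)$. The endpoint of (1.1) is in general neither a polynomial nor such an integral. The general theory of smooth functionals [12, 13, 16] gives rates that are optimal over whole classes of functionals, together with conditions for efficiency, but it does not identify the rate of a given endpoint map. We take two ideas from the statistical literature: Taylor corrections of a preliminary estimate using split samples [4, 14, 16, 17], and lower bounds from perturbations with random signs [3, 4].

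In control theory, nonlinear estimation has been studied through robust stability [15], bounded measurement errors [1] and the limit of vanishing noise [19]. Splines that penalize the linearizing control $v$ are studied in [20]. The brackets in Definition 1.2 are those of the Goh and Kelley conditions [8, 11], and Beauchard and Marbach [2] relate such brackets to drifts measured by negative Sobolev norms of the control. To our knowledge it has not been shown before that they determine a statistical rate.

Section 2 estimates the derivatives of the endpoint map and the error of a linear spline. Section 3 constructs the estimator, and Section 4 shows that no estimator converges faster. The main theorem is stated in Section 5 and illustrated in Section 6.

## 2. Basic results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and
$$Iw(t)=\int_0^tw(s)\,ds,\qquad \|w\|_*=\|Iw\|_\infty\le\|w\|.$$
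A scalar function is *in channel $i$* when it is regarded as the $i$-th component of a control whose other components vanish. Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$, of the sample times and of the true control. Note that
$$y_i=y_i^0+I^{r_i}v_i,$$
where $y_i^0$ is a polynomial determined by $x_0$.

We use the standard facts that the admissible controls form an open subset of $L_2$, and that $z=(x,p)\in C[0,1]$ depends analytically on the control. The map $u\mapsto v$ is a homeomorphism between the admissible sets of (1.1) and (1.2). Hence the image $\mathcal V$ of $\mathcal U$ is connected and has interior points. Let $\mathcal A$ be the connected component of the admissible set of (1.2) that contains $\mathcal V$. By analyticity, Definition 1.2 gives the same indices if the controls range over $\mathcal A$ or over any nonempty open subset of it.

Put $\Phi(v)=\varphi(x(1))$. The variational and costate equations give, for any smooth vector field $G$,
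$$D\Phi(v)w=\sum_i\langle pg_i,w_i\rangle,\qquad \frac{d}{dt}\,pG=p[g_0,G]+\sum_lv_l\,p[g_l,G], \tag{2.1}$$
where vector fields are evaluated at $x(t)$. The first part of the next lemma is the classical symmetry behind [8, 11].

**Lemma 2.1.** *The following hold for all $v\in\mathcal A$.*

*(i) If $\kappa$ is an integer with $1\le\kappa\le\kappa_{il}$, then $p[g_i,g_{l,\kappa-1}]=(-1)^\kappa p[g_l,g_{i,\kappa-1}]$. In particular $\kappa_{il}=\kappa_{li}$, and $\kappa_{ii}$ is even if it is finite.*

*(ii) If $\rho_l>1$ and $\rho_i>q\ge1$, then $p[g_l,g_{i,q-1}]$ vanishes at $t=1$.*

*Proof.* Let $\mathcal N$ be the space of vector fields $G$ with $pG\equiv0$ for all $v\in\mathcal A$. Take $G\in\mathcal N$ and replace $v$ by zero on a short interval around $t$. By (2.1), $p[g_0,G]$ vanishes at $t$ for the modified control. Shrinking the interval shows that $[g_0,G]\in\mathcal N$.

The Jacobi identity gives
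$$[g_{l,j+1},g_{i,k}]+[g_{l,j},g_{i,k+1}]=[g_0,[g_{l,j},g_{i,k}]].$$
By induction on $j$, we have $[g_{l,j},g_{i,k}]\in\mathcal N$ whenever $j+k\le\kappa-2$. The brackets with $j+k=\kappa-1$ therefore alternate in sign modulo $\mathcal N$. Comparing the first and the last proves (i).

Now let $F$ be an analytic function with $F(x(1))=0$ for all $v\in\mathcal A$, and form $\mathcal N$ with $F$ in place of $\varphi$. By (2.1) this space contains each $g_i$ with $i\geq 1$, and hence each $g_{i,j}$. Thus $g_{i,j}F$ also vanishes at $x(1)$. Part (ii) follows by taking $F=g_l\varphi$ and $F=g_{i,q-1}\varphi$. □

The next lemma shows that on bounded sets of controls the trajectory is governed by the weak norm $\|\cdot\|_*$.

**Lemma 2.2.** *The set $\mathcal V$ is bounded. For every $C_0$ there is $\delta_0>0$ such that $v+e\in\mathcal A$ whenever $v\in\mathcal V$, $\|e\|\le C_0$ and $\|e\|_*\le\delta_0$. Uniformly over these controls, $x$ stays in a compact subset of $\Omega$, $z$ is bounded in $H^1$, and the derivatives of $z$ with respect to the control satisfy*
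$$\|Dz(w)\|_\infty\le C\|w\|_*,\qquad \|D^2z(w,w')\|_\infty\le C\big(\|w\|_*\|w'\|+\|w\|\,\|w'\|_*\big). \tag{2.2}$$

*Proof.* Let $x$ and $x'$ be the trajectories of an admissible $v$ and of $v+e$. Then
$$x'-x=I\big(g_{v+e}(x')-g_{v+e}(x)\big)+\sum_lI\big(e_lg_l(x)\big).$$
Since $g_l(x)\in H^1$, integration by parts bounds the last sum by $C\|e\|_*$. Gronwall's inequality gives $|x'-x|\le C\|e\|_*$ as long as $x'$ remains in a compact neighborhood of the range of $x$. For small $\|e\|_*$ it therefore never leaves that neighborhood.

The same argument applies to (1.1), and $\mathcal U$ is compact for $\|\cdot\|_*$. Thus its trajectories lie in one compact set, $\mathcal V$ is bounded, and $\delta_0$ can be chosen uniformly. The whole segment from $v$ to $v+e$ is admissible, so it lies in $\mathcal A$. The $H^1$ bound follows from the differential equations.

Write these equations as $\dot z=G_0(z)+\sum_lv_lG_l(z)$. Each variation of $z$ solves a linear system whose coefficients are bounded in $L_1$. Its $x$-part is solved forward in time, and then its $p$-part backward. Gronwall's inequality bounds the solution by a constant times the supremum of the primitive of the forcing term, plus the inhomogeneous terminal data.

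For $Dz(w)$ the forcing is $\sum_lw_lG_l(z)$, whose primitive is $O(\|w\|_*)$ by integration by parts. For $D^2z(w,w')$ the forcing is bounded pointwise by
$$C\big(|w|\,\|w'\|_*+|w'|\,\|w\|_*+(1+|v|)\|w\|_*\|w'\|_*\big),$$
and the terminal data are $O(\|w\|_*\|w'\|_*)$. This proves (2.2). □

Set
$$q_i=\min\{r_i,\rho_i,\kappa_{i1},\dots,\kappa_{im}\},\qquad \nu_i=\begin{cases}q_i-1/2&\text{if }q_i=\rho_i,\\ q_i&\text{otherwise.}\end{cases}$$
Definition 1.3, the symmetry of $\kappa_{il}$ and the inequality $\nu_i\le r_i$ give
$$\alpha\le\frac{\nu_i}{2r_i}\le\frac{\nu_i+1/2}{2r_i+1}. \tag{2.3}$$
We also introduce the following functions of the control:
$$\beta_i=(-1)^{q_i-1}(g_{i,q_i-1}\varphi)(x(1)),\qquad a_i=(-1)^{q_i}pg_{i,q_i},\qquad b_{il}=(-1)^{q_i}p[g_l,g_{i,q_i-1}].$$
By definition, $\beta_i\not\equiv0$ exactly when $q_i=\rho_i$, and $b_{il}\not\equiv0$ exactly when $q_i=\kappa_{il}$. Let $|w|_i=\|I^{q_i}w\|+|I^{q_i}w(1)|$ if $q_i=\rho_i$, and $|w|_i=\|I^{q_i}w\|$ otherwise.

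**Lemma 2.3.** *For $v\in\mathcal A$ and $w$ in channel $i$,*
$$D\Phi(v)w=\beta_i\,I^{q_i}w(1)+\Big\langle a_i+\sum_lb_{il}v_l,\ I^{q_i}w\Big\rangle. \tag{2.4}$$
*At the controls of Lemma 2.2 we have $|D\Phi\,w|\le C|w|_i$. Moreover, for $w'$ in channel $l$ and any $w''$,*
$$\big|D^2\Phi(w,w')-\langle b_{il}w',I^{q_i}w\rangle\big|\le C|w|_i\,\|w'\|_*, \tag{2.5}$$
$$|D^3\Phi(w,w',w'')|\le C|w|_i\big(\|w'\|_*\|w''\|+\|w'\|\,\|w''\|_*\big). \tag{2.6}$$

*Proof.* Let $\psi=pg_i$. Since $q_i\le\kappa_{il}$ for all $l$, (2.1) gives $\psi^{(j)}=pg_{i,j}$ for $j<q_i$, and
$$(-1)^{q_i}\psi^{(q_i)}=a_i+\sum_lb_{il}v_l.$$
Since $q_i\le\rho_i$, we have $\psi^{(j)}(1)=0$ for $j\le q_i-2$. Integrating $\langle\psi,w\rangle$ by parts $q_i$ times yields (2.4) and the first bound.

The coefficients $\beta_i,a_i,b_{il}$ are smooth functions of $z$, so their first two derivatives obey (2.2). Differentiating (2.4) once and twice on the open set $\mathcal A$ gives (2.5) and (2.6). □

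We turn to the splines. Divide the sample indices into three groups $S_0,S_1,S_2$ according to their residue modulo 3. Fix a group $S$, a channel of degree $r$ and a bandwidth $1\le K\le N$. The *spline* of the data $(Z_k)$ is the minimizer over $w\in L_2$ of
$$\frac1N\sum_{k\in S}\big(I^rw(t_k)-Z_k\big)^2+K^{-2r}\|w\|^2.$$
This is the optimal control of [7] for a chain of $r$ integrators, with $\lambda=K^{-2r}$.

In this channel we use the norm $\|w\|_K^2=\|w\|^2+K^{2r}\|I^rw\|^2$. The Sobolev interpolation inequality, together with $\|I^jw\|_\infty^2\le2\|I^jw\|\,\|I^{j-1}w\|$, gives for $1\le j\le r$
$$\|I^jw\|\le CK^{-j}\|w\|_K,\qquad \|I^jw\|_\infty\le CK^{1/2-j}\|w\|_K. \tag{2.7}$$
In particular $\|w\|_*\le CK^{-1/2}\|w\|_K$, and $|w|_i\le CK^{-\nu_i}\|w\|_K$ in channel $i$.

**Lemma 2.4.** *Let $Z_k$ be $I^rw(t_k)$ plus independent $N(0,\sigma^2)$ errors. Then the spline equals $w+d+\zeta$, where $d$ is deterministic and $\zeta$ is a linear function of the errors in $S$. For every fixed linear functional with $|\ell(\cdot)|\le\|\cdot\|_K$,*
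$$\|d\|_K\le C\|w\|,\qquad E\,\ell(\zeta)^2\le C\frac{K^{2r}}N,\qquad E\|\zeta\|_K^2\le C\frac{K^{2r+1}}N.$$

*Proof.* Cover $[0,1]$, with bounded overlap, by intervals of length $O(1/N)$ that each contain $r$ sample times from $S$. Polynomial interpolation on these intervals gives, for $F\in H^r$,
$$\|F\|^2\le C\Big(\frac1N\sum_{k\in S}F(t_k)^2+N^{-2r}\|F^{(r)}\|^2\Big).$$
Hence the inner product
$$(w',w'')_S=\langle w',w''\rangle+\frac{K^{2r}}N\sum_{k\in S}I^rw'(t_k)\,I^rw''(t_k)$$
satisfies $\|w'\|_K^2\le C(w',w')_S$.

Let $\eta_k$ represent the functional $w'\mapsto I^rw'(t_k)$ in this inner product, and write $\epsilon_k$ for the scalar errors. The normal equations read
$$(d,w')_S=-\langle w,w'\rangle\quad\text{for all }w',\qquad \zeta=\frac{K^{2r}}N\sum_{k\in S}\epsilon_k\eta_k.$$
Taking $w'=d$ proves the first bound. If $\eta$ represents $\ell$, then $(\eta,\eta)_S\le C$ and
$$E\,\ell(\zeta)^2=\sigma^2\frac{K^{4r}}{N^2}\sum_{k\in S}I^r\eta(t_k)^2\le\sigma^2\frac{K^{2r}}N(\eta,\eta)_S.$$
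Finally, $(\eta_k,\eta_k)_S\le CK^{1-2r}$ by (2.7), and summing over $k$ gives the third bound. □

## 3. The spline is corrected twice

In this section we construct an estimator with error $O(N^{-\alpha})$. Each channel uses three bandwidths,
$$K_i=N^{1/(2r_i+1)},\qquad K_i'=N^{1/(2r_i+1/2)},\qquad K_i''=N^{1/(2r_i)}.$$
By (2.3),
$$K_i^{-\nu_i-1/2}\le(K_i'')^{-\nu_i}\le N^{-\alpha}. \tag{3.1}$$

Let $\tilde v_i$ be the spline of $Y_{k,i}-y_i^0(t_k)$ on $S_0$ with bandwidth $K_i$. Put $e=v-\tilde v$, where $v$ is the true control. The residuals
$$Y_{k,i}-y_i^0(t_k)-I^{r_i}\tilde v_i(t_k)=I^{r_i}e_i(t_k)+\epsilon_{k,i}$$
are observable. Let $\check e_i$ be their spline on $S_1$ with bandwidth $K_i''$. Let $\hat e_i^1$ and $\hat e_i^2$ be their splines on $S_1$ and on $S_2$ with bandwidth $K_i'$.

**Definition 3.1.** If $\tilde v$ is admissible, let $H=D^2\Phi(\tilde v)$, and let $\hat\varphi_N$ be
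$$\Phi(\tilde v)+\sum_iD\Phi(\tilde v)\check e_i+\frac12\sum_{(i,l):\ r_i=r_l}H(\hat e_i^1,\hat e_l^2), \tag{3.2}$$
truncated to $[-N,N]$. Otherwise let $\hat\varphi_N=0$.

Computing (3.2) requires four linear smoothing problems per channel, and the integration of (1.2) with its first two variational equations.

By Lemma 2.4, the random part of $\tilde v_i$ has bounded expected norm in $\|\cdot\|_{K_i}$, and each functional of norm one applied to it has variance at most $C/K_i$. Gaussian concentration shows that, for a suitable $C_1$, the event
$$\mathcal G=\{\|e_i\|_{K_i}\le C_1\text{ for all }i\}$$
fails with probability at most $m\exp(-c\min_iK_i)$. On $\mathcal G$ we have
$$\|e_i\|\le C,\qquad \|e_i\|_*\le CK_i^{-1/2},\qquad |e_i|_i\le CK_i^{-\nu_i}. \tag{3.3}$$
Thus Lemmas 2.2 and 2.3 apply on the segment from $\tilde v$ to $v$. We first bound the terms of Taylor's formula that (3.2) leaves out.

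**Lemma 3.2.** *On $\mathcal G$,*
$$\Big|\Phi(v)-\Phi(\tilde v)-D\Phi(\tilde v)e-\frac12\sum_{r_i=r_l}H(e_i,e_l)\Big|\le CN^{-\alpha}.$$

*Proof.* The third order remainder is a sum of averages of terms $D^3\Phi(e_i,e_l,e_{l'})$. By symmetry we may suppose that $r_i$ is the largest of the three degrees, so that $K_i$ is the smallest of the three bandwidths. Then (2.6), (3.3) and (3.1) bound the term by $CK_i^{-\nu_i-1/2}\le CN^{-\alpha}$.

It remains to bound $H(e_i,e_l)$ when $r_i>r_l$. Write $K=K_i$, $L=K_l>K$, $q=q_i$ and $b=b_{il}(\tilde v)$. By (2.5),
$$H(e_i,e_l)=B+O(N^{-\alpha}),\qquad B=\langle e_l,\,b\,I^qe_i\rangle.$$
If $q=\rho_i$, then $|B|\le CK^{-q}=CK^{-\nu_i-1/2}$ and we are done. So let $q<\rho_i$, in which case $\nu_i=q$. Three cases cover all possibilities.

*Case 1: $L\ge K^2$.* Since $b$ is bounded in $H^1$, one integration by parts and (2.7) give
$$|B|\le C\big(L^{-1/2}K^{1/2-q}+L^{-1}K^{1-q}\big)\le CK^{-q-1/2}\le CN^{-\alpha}.$$

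*Case 2: $L<K^2$ and $\rho_l=1$.* Now $q_l=1$ and $\nu_l=1/2$. Using (2.5) with the two channels interchanged, we get
$$|H(e_l,e_i)|\le C\big(L^{-1}+L^{-1/2}K^{-1/2}\big)\le CL^{-3/4}\le CN^{-1/(4r_l)}\le CN^{-\alpha}.$$

*Case 3: $\rho_l>1$.* By Lemma 2.1(ii), $b(1)=0$. Extended by zero to $t>1$, the function $b$ is therefore uniformly Hölder continuous of order $1/2$. Choose $\chi\in C_c^\infty(0,1)$ with integral one and put
$$\bar b(t)=\int b(t+s/K)\chi(s)\,ds.$$
Then $\bar b$ vanishes near $1$, $\|b-\bar b\|_\infty\le CK^{-1/2}$, and $\|\bar b^{(k)}\|_\infty\le CK^k$ for $k\le q$. Replacing $b$ by $\bar b$ changes $B$ by at most $CK^{-q-1/2}$.

Let $j=\min(q,r_l)$. Integrating by parts $j$ times produces no boundary terms, so
$$|\langle e_l,\bar b\,I^qe_i\rangle|=|\langle I^je_l,(\bar b\,I^qe_i)^{(j)}\rangle|\le CL^{-j}K^{j-q}.$$
If $j=q$, this is at most $C(K_i'')^{-q}$, because $2r_l+1<2r_i$. If $j=r_l$, it is at most $CK^{-q-1/2}$, because
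$$(L/K)^{r_l}=K^{2r_l(r_i-r_l)/(2r_l+1)}\ge K^{2/3}.$$
In both situations (3.1) completes the proof. □

**Lemma 3.3.** *Condition on the data in $S_0$. On $\mathcal G$, the quantities*
$$D\Phi(\tilde v)(\check e_i-e_i)\qquad\text{and}\qquad H(\hat e_i^1,\hat e_l^2)-H(e_i,e_l)\quad(r_i=r_l)$$
*have mean square at most $CN^{-2\alpha}$.*

*Proof.* After conditioning, $\tilde v$ and $e$ are fixed, and Lemma 2.4 applies to the residuals. In channel $i$, the functional $D\Phi(\tilde v)$ has norm at most $C(K_i'')^{-\nu_i}\le CN^{-\alpha}$ with respect to $\|\cdot\|_{K_i''}$. Since $(K_i'')^{2r_i}=N$, the first claim follows.

Now let $r_i=r_l=r$, and write $K,K'$ for the common bandwidths. If $b_{il}\not\equiv0$, then $q_i=\kappa_{il}$, so $(K')^{-q_i}\le N^{-\alpha}$ by Definition 1.3. Hence (2.5), (2.7) and (3.1) give
$$|H(w,w')|\le CN^{-\alpha}\|w\|_{K'}\|w'\|_K\le CN^{-\alpha}\|w\|_{K'}\|w'\|_{K'} \tag{3.4}$$
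for $w$ in channel $i$ and $w'$ in channel $l$. The same holds with $i$ and $l$ interchanged.

Write $\hat e_i^1=e_i+d^1+\zeta^1$ and $\hat e_l^2=e_l+d^2+\zeta^2$, and expand the difference. The norms $\|e_i\|_K$, $\|e_l\|_K$, $\|d^1\|_{K'}$ and $\|d^2\|_{K'}$ are bounded, and $(K')^{2r}/N=(K')^{-1/2}\le1$. By (3.4) and Lemma 2.4, each term containing at most one $\zeta$ has mean square $O(N^{-2\alpha})$. For the remaining term, the independence of $\zeta^1$ and $\zeta^2$ gives
$$E\,H(\zeta^1,\zeta^2)^2\le CN^{-2\alpha}(K')^{-1/2}\,E\|\zeta^2\|_{K'}^2\le CN^{-2\alpha}.\qquad\square$$

Since $\Phi$ is bounded on $\mathcal V$, truncation can only reduce the error when $N$ is large. Outside $\mathcal G$ the error is at most $2N$, so this event contributes less than any negative power of $N$. The two lemmas therefore prove the following.

**Theorem 3.4.** *Under the assumptions of Section 1,*
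$$\sup_{u\in\mathcal U}E\big(\hat\varphi_N-\varphi(x(1))\big)^2\le CN^{-2\alpha}.$$

## 4. The noise hides small perturbations

In this section we show that $R_N\ge cN^{-\alpha}$, using the standard reduction to testing [18, Chap. 2]. Suppose that $v\in\mathcal V$, and that finitely many alternatives $v'\in\mathcal V$ all satisfy $|\Phi(v')-\Phi(v)|\ge\Delta$. Suppose also that the average of their data distributions has $\chi^2$-divergence at most one from the distribution under $v$. Then the two error probabilities of any test add up to at least $1/2$. Testing whether an estimate is within $\Delta/2$ of $\Phi(v)$ gives $R_N\ge\Delta/4$.

Put
$$\mathcal E(w)=\sigma^{-2}\sum_{i,k}I^{r_i}w_i(t_k)^2.$$
For a single alternative $v+w$ we have $1+\chi^2=\exp\mathcal E(w)$. For the alternatives $v+\sum_s\xi_sw^s$, with independent uniform signs $\xi_s$ and output perturbations of disjoint supports, we have
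$$1+\chi^2=\prod_s\cosh\mathcal E(w^s)\le\exp\Big(\frac12\sum_s\mathcal E(w^s)^2\Big). \tag{4.1}$$
Below, $v$ is a fixed interior point of $\mathcal V$. The constant $\delta>0$ is chosen small enough that all perturbed controls lie in a ball around $v$ contained in $\mathcal V$, and that $\chi^2\le1$.

**Lemma 4.1.** *If $\Phi$ is not constant on $\mathcal V$, then $R_N\ge cN^{-1/2}$. If $\alpha=(\rho_i-1/2)/(2r_i)$ for some $i$, then $R_N\ge cN^{-\alpha}$.*

*Proof.* For the first claim, analyticity lets us choose $v$ and $w$ with $D\Phi(v)w\ne0$. The alternative $v+\delta N^{-1/2}w$ has $\mathcal E\le C\delta^2$ and changes $\Phi$ by at least $cN^{-1/2}$.

For the second claim, (2.3) forces $q_i=\rho_i=:q$. Choose $v$ with $\beta_i(v)\ne0$, and put $K=K_i''$. In channel $i$, let $w$ equal $\delta K^{1/2}$ on $[1-1/K,1]$ and zero elsewhere. Then
$$\|w\|=\delta,\qquad\|w\|_*\to0,\qquad I^qw(1)=\frac{\delta K^{1/2-q}}{q!},\qquad\|I^qw\|\le\delta K^{-q}.$$
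Integrating (2.4) along the segment gives
$$\Phi(v+w)-\Phi(v)=\delta K^{1/2-q}\big(\beta_i(v)/q!+o(1)\big).$$
Here $K^{1/2-q}=N^{-\alpha}$, while $\mathcal E(w)\le C(N/K)\delta^2K^{1-2r_i}=C\delta^2$. □

**Lemma 4.2.** *If $\alpha<1/2$ and $\alpha$ equals the third or the fourth term in Definition 1.3, then $R_N\ge cN^{-\alpha}$.*

*Proof.* Let the minimum be attained at $(i,l)$, and put $r=r_i\ge r_l$ and $\kappa=\kappa_{il}$. Since $\alpha<1/2$, we have $\kappa\le r$. By (2.3),
$$\kappa\ge q_i\ge\nu_i\ge\frac{2r\kappa}{2r+1/2}>\kappa-\frac12.$$
As $2\nu_i$ is an integer, $\nu_i=q_i=\kappa$, and so $\beta_i\equiv0$. The same holds for channel $l$ if $r_l=r$. Choose $v$ and a closed interval $J\subset(0,1)$ on which $b_{il}(v)$ has no zero. We write $a$ and $b$ for the vector and matrix of coefficients in (2.4), evaluated at $v$.

Fix a nonzero $\gamma\in C_c^\infty(0,1)$. For large $K$, and for the integers $s$ with $[s/K,(s+1)/K]\subset J$, put
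$$\gamma_{j,s}(t)=\delta\gamma^{(j)}(Kt-s).$$
Then $I\gamma_{j,s}=K^{-1}\gamma_{j-1,s}$ for $j\ge1$.

We use controls $w^0$ and $w$ whose nonzero components have the form $\sum_s\pm\gamma_{j,s}$, with $j\ge1$ for $w^0$ and $j\ge r+1$ for $w$. The control $w$ uses only those of the channels $i,l$ that have degree $r$. The functions $w^0$, $w$ and $W=K^\kappa I^\kappa w$ are bounded by $C\delta$, and their norms $\|\cdot\|_*$ are $O(1/K)$.

By Lemma 2.2, the coefficients at $v+w^0+\tau w$, $0\le\tau\le1$, tend uniformly to $a$ and $b$. Also $\langle a+bv,W\rangle\to0$, because $W$ tends weakly to zero. Integrating (2.4) over $\tau$ therefore gives, uniformly in the signs,
$$K^\kappa\big(\Phi(v+w^0+w)-\Phi(v+w^0)\big)=\big\langle b\,(w^0+\tfrac12w),W\big\rangle+o(1). \tag{4.2}$$

*Unequal degrees.* Suppose that $r_l<r$, and take $K=K_i''$. Let $w=\sum_s\gamma_{r+1,s}$ in channel $i$, and $w^0=\sum_s\gamma_{r+1-\kappa,s}$ in channel $l$. We have $b_{ii}\equiv0$, since otherwise $\kappa_{ii}=\kappa$ and $\alpha$ would be smaller. The right side of (4.2) is thus $\int b_{il}W_i^2\,dt+o(1)$, which stays away from zero. So $\Phi(v+w^0)$ and $\Phi(v+w^0+w)$ differ by at least $cK^{-\kappa}=cN^{-\alpha}$. Since $\mathcal E(w)\le C\delta^2NK^{-2r}=C\delta^2$, the testing bound applies to this pair.

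*Equal degrees.* Suppose that $r_l=r$. Take $K=K_i'$, $w^0=0$ and $w=\sum_s\xi_sw^s$, with $w^s$ chosen below. The supports are disjoint, so $\langle bw,W\rangle$ does not depend on the signs. By Lemma 2.1(i), the submatrix of $b$ with indices in $\{i,l\}$ is symmetric for even $\kappa$ and skew-symmetric for odd $\kappa$.

For even $\kappa$, after shrinking $J$, there is a vector $\omega$ supported on $\{i,l\}$ with $\omega^Tb\omega\ne0$ on $J$. With $w^s=\omega\gamma_{r+1,s}$ we obtain
$$\langle bw,W\rangle\to\delta^2\int_J\omega^Tb\omega\,dt\int_0^1\gamma^{(r+1)}\gamma^{(r+1-\kappa)}dt.$$
For odd $\kappa$ we have $i\ne l$. Let $w^s$ have the components $\gamma_{r+1,s}$ in channel $i$ and $\gamma_{r+2,s}$ in channel $l$. Then
$$\langle bw,W\rangle=\int b_{il}(w_lW_i-w_iW_l)\,dt\to2\delta^2\int_Jb_{il}\,dt\int_0^1\gamma^{(r+2)}\gamma^{(r+1-\kappa)}dt.$$
In each limit the two orders of differentiation differ by an even number. The last integral is therefore plus or minus the squared norm of a derivative of $\gamma$, and is not zero.

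By (4.2), every choice of signs changes $\Phi$ by at least $cK^{-\kappa}=cN^{-\alpha}$. Finally,
$$\mathcal E(w^s)\le C\delta^2NK^{-2r-1}=C\delta^2K^{-1/2},$$
and there are at most $K$ values of $s$. Hence (4.1) is at most $\exp(C\delta^4)$, and the testing bound applies. □

## 5. The main result

We can now determine the speed of convergence.

**Theorem 5.1.** *Let (1.1) be a real analytic system with $m$ inputs, $m$ outputs, a vector relative degree on $\Omega$ and a known initial state. Let $\mathcal U$ be a closed $L_2$-ball of admissible controls, and let $\varphi$ be real analytic, with $\varphi(x(1))$ not constant on $\mathcal U$. Suppose that the output is sampled at quasi-uniform times with independent Gaussian errors of variance $\sigma^2>0$. Then there are $c,C>0$ such that, for all large $N$,*
$$cN^{-\alpha}\le R_N\le CN^{-\alpha},$$
*where $\alpha$ is given by Definition 1.3. The upper bound is attained by the corrected spline $\hat\varphi_N$, which does not use $\sigma$, $\mathcal U$ or the indices $\rho_i,\kappa_{il}$.*

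*Proof.* The upper bound is Theorem 3.4. If $\alpha$ equals one of the first two terms in Definition 1.3, the lower bound is Lemma 4.1. Otherwise it is Lemma 4.2. □

The constructions of Section 4 show that $\varphi(x(1))$ is automatically nonconstant when $\alpha<1/2$. By analyticity, $\alpha$ is the same for all balls in one component of the admissible set. Knowing the control to within a small fixed $L_2$-distance therefore does not improve the rate.

Comparing the terms of Definition 1.3 gives the following form of the theorem for a single input.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1 with $m=1$, and with subscripts omitted,*
$$\alpha=\begin{cases}1/2&\text{if }\rho>r\text{ and }\kappa>r,\\[2pt] (2\rho-1)/(4r)&\text{if }\rho\le r\text{ and }\rho\le\kappa,\\[2pt] 2\kappa/(4r+1)&\text{if }\kappa\le r\text{ and }\kappa<\rho.\end{cases}$$

The theorem gives the order of the error and not its constant. It does not cover systems without a relative degree, systems with more outputs than inputs, or an unknown initial state.

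## 6. Examples

We begin with the ball and beam [9]. With the physical constants set to one and the beam angle as output, the system is
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_4,\qquad\dot x_4=x_3x_2^2-\sin x_1,\qquad y=x_1.$$
Here $r=2$, $v=u$, and every control is admissible. We find
$$g_1=\partial_2,\qquad g_{1,1}=-\partial_1-2x_2x_3\partial_4,\qquad[g_1,g_{1,1}]=-2x_3\partial_4.$$
For the position of the ball, $\varphi=x_3$, this gives $\rho\ge3$. The costate satisfies $\ddot p_4=x_2^2p_4$, $p_4(1)=0$ and $\dot p_4(1)=-1$, so $p_4>0$ on $[0,1)$. Moreover, $x_3$ cannot vanish identically unless $\sin x_1$ does. Hence $\kappa=2$, and the minimax error is of order $N^{-4/9}$. The linearized model $\ddot x_3=-x_1$ would predict $N^{-1/2}$.

Next, consider two channels with $r_1\ge r_2$, coupled through an unmeasured variable $\theta$:
$$y_1^{(r_1)}=u_1,\qquad y_2^{(r_2)}=u_2,\qquad\ddot\theta=y_1^{(r_1-1)}u_2,\qquad\varphi=\theta.$$
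We have $p[g_1,g_2]=1-t$, so $\kappa_{12}=1$, while $\rho_1,\rho_2,\kappa_{11},\kappa_{22}$ are all at least two. Thus $\alpha=2/(4r_1+1)$ if the degrees are equal, and $\alpha=1/(2r_1)$ if they are not. When $r_1=r_2=1$, the variable $\dot\theta$ is the area coordinate of the nonholonomic integrator, and its time average has minimax error of order $N^{-2/5}$.

The last example shows that the correction in (3.2) cannot in general be replaced by tuning $\lambda$. Let
$$\ddot y=u,\qquad\ddot\theta=\dot y^2,\qquad\varphi=\theta,$$
with zero initial state and $\mathcal U=\{\|u\|\le1\}$. As for the ball and beam, $\rho\ge3$ and $\kappa=2$, so $\alpha=4/9$.

**Proposition 6.1.** *For this system, let $T:\mathbb R^N\to L_2$ be any deterministic linear map. Then the maximal root mean square error of $\Phi(TY)$ over $\mathcal U$ is at least $cN^{-2/5}$, with $c$ independent of $T$. In particular this holds for the generalized smoothing spline with any deterministic $\lambda=\lambda_N>0$.*

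*Proof.* The functional $\Phi(u)=\int_0^1(1-t)(Iu)^2dt$ is a nonnegative quadratic form. If $\mathbf y$ is the vector of noiseless samples, then $E\,\Phi(TY)=\Phi(T\mathbf y)+\mu$, where $\mu=E\,\Phi(T\epsilon)$. Let $\Delta$ be the supremum of the absolute bias over $\mathcal U$. When the data is pure noise the bias equals $\mu$, so $\mu\le\Delta$.

Let $K=N^{1/5}$, and choose $\gamma\in C_c^\infty(0,1)$ with $\|\gamma''\|=1$. For $0\le s<\lfloor K/2\rfloor$, the controls $w_s(t)=K^{1/2}\gamma''(Kt-s)$ lie in $\mathcal U$ and satisfy $\Phi(w_s)\ge c_1K^{-2}$. Their sample vectors $\mathbf y_s$ are orthogonal, with $|\mathbf y_s|^2\le CNK^{-4}$. Moreover,
$$\Phi(T\mathbf y_s)\ge c_1K^{-2}-2\Delta.$$
If $\Delta\le c_1K^{-2}/4$, then each $\mathbf y_s$ is nonzero. Since $\mu$ is $\sigma^2$ times the trace of the form $\Phi\circ T$, we then have
$$\Delta\ge\mu\ge\sigma^2\sum_s\frac{\Phi(T\mathbf y_s)}{|\mathbf y_s|^2}\ge c\,\frac{K^3}N=cK^{-2}.$$
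In either case $\Delta\ge cN^{-2/5}$. □
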